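# Efficient Sampling via Bridging when the Bridge Weights Are Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

A sampler that moves through partial assignments, or "bridges", is steered by the total weight of the solutions below each of them. General guarantees for such samplers assume that approximations to these weights are supplied. We show, in two settings, that it suffices for a good approximation to *exist* in a known model class.

In the first, at each depth of a hierarchy of depth $n$, some unknown member of the class bounds the weights from above and sums to at most a known factor $\kappa$ times the partition function. The number of nodes that a sampler must examine is then governed by $\kappa\nu$, where $\nu$ is a combinatorial parameter of the class. Our worst-case upper and lower bounds match up to logarithms and polynomial factors in depth, branching and accuracy. For seminorms of $d$ features, the running time is polynomial.

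In the second, at each depth the log-weights are uniformly within a known $\varepsilon\le d$ of an unknown linear function of $d$ features, with bounded bit lengths. Sampling and approximate counting then take time $\exp(O((\varepsilon^2d\log 2d)^{1/3}))$ times a polynomial, and sampling can require $2^{\Omega(\min\{n,(\varepsilon^2d)^{1/3}\})}$ evaluations.

As an application, we approximate, to relative error, the total variation distance between two hidden Markov models that emit $n$ variables in different orders.

## 1 Introduction

Sampling under hard constraints is needed in structure learning, verification, reliability analysis and constrained text generation. Local moves often fail to connect the valid configurations. Lin and Fisher (2012) connect them through a hierarchy of partial assignments. The ideal weight of a partial assignment is the total weight of its completions, and computing it is as hard as the original problem. Their remedy is *dynamic construction*: instantiate bridges only when needed, give them optimistic weights, and revise the weights during the run. This step makes their method generic, but it comes with no efficiency guarantee. We ask when the weights can be found efficiently during sampling.

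Existing guarantees fall into three groups.

1. *Supplied weights.* Sinclair and Jerrum (1989) sample from weights that are correct up to a polynomial factor. Rohatgi et al. (2025) allow errors that are bounded only on average, and Jeon et al. (2026) treat arbitrary variable orders. In each case the approximation is an input.
2. *Weights learned for one problem.* Examples are the algorithms for the permanent (Jerrum et al., 2004) and for nondeterministic automata (Arenas et al., 2021). Their analyses are specific to the problem.
3. *Linear value functions.* In reinforcement learning, one assumes that a linear model fits and searches for it. These results concern reward maximization (Du et al., 2020b; Yin et al., 2022) or assume an exact fit (Foster et al., 2025). With uniform error $\varepsilon\le1$ in $d$ features, finding an action within a constant of optimal can take $\exp(\Omega(\varepsilon^2d))$ queries, even in one step (Du et al., 2020a; Lattimore et al., 2020).

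Here, we give guarantees in which the sampler knows only a model class and a bound on how well its best member fits. Theorem 1 characterizes the classes for which an unknown *upper bound* of small total mass suffices. Theorem 2 shows that, for uniformly accurate log-linear models, the exponent is $(\varepsilon^2d)^{1/3}$ up to a factor $(\log 2d)^{1/3}$. In both theorems the cost is polynomial in the depth, although the weights at each depth depend on all deeper ones. Our sampler retains dynamic construction and optimism, but it grows a set of bridges instead of running Lin and Fisher's random walk.

Several of our tools come from previous work. Unbiased thinning of a population is standard in particle methods (Fearnhead and Clifford, 2003); see also Chen (1992) and Aldous and Vazirani (1994). Our scores in the first setting are sensitivities in the sense of Langberg and Schulman (2010). We bound them by peeling, as in Varadarajan and Xiao (2012), and the parameter $\nu$ is a weighted relative of the star number (Hanneke and Yang, 2015). In the second setting, recursing on unfamiliar features follows Du et al. (2020b). Lemma 4 is an online form of a theorem of Barvinok (2014), and the lower bound uses the nearly orthogonal features of Du et al. (2020a) and Lattimore et al. (2020).

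## 2 Theory

A *hierarchy* is a rooted tree whose leaves all have depth $n$ and whose nodes have at most $q\ge2$ children. The leaves form the target space $X$ and carry weights $w(x)\ge0$. The inner nodes are the bridges. The standard example is a tree of partial assignments, in which the next variable to fill is a function of the current assignment.

Let $Y_k$ be the set of nodes at depth $k$, and let $Z(y)$ be the total weight of the leaves below $y$. Write $Z>0$ for the weight of the root. The target distribution is $\mu=w/Z$.

Each node has a *scale* $a(y)\ge0$ and a *feature* $\phi(y)$. To *examine* a node is to obtain these, its children, and its weight if it is a leaf. This counts as one step. The weights $Z(y)$ of bridges are never given.

For $\delta\in(0,1)$, an algorithm *$\delta$-solves* an instance if it returns a sample within total variation distance $\delta$ of $\mu$, and an estimate $\hat Z$ with $\Pr(|\hat Z-Z|>\delta Z)\le1/4$. Proofs not given in the text are in the appendix.

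### 2.1 Bridging with Optimistic Scores

All our algorithms use the following construction, with a parameter $N\ge1$. It maintains a set $C_k\subseteq Y_k$ of candidates, each with a multiplier $m(y)$.

1. Let $C_1$ be the children of the root, each with multiplier $1$.
2. For $k=1,\dots,n-1$:
   - Choose *scores* $s(y)>0$ for $y\in C_k$, by any rule, which may depend on the entire past.
   - Keep each $y$ independently with probability $\pi(y)=\min\{1,Ns(y)\}$.
   - Let $C_{k+1}$ be the children of the kept nodes. A child of $y$ has multiplier $m(y)/\pi(y)$.
3. Return $\hat Z=\sum_{x\in C_n}m(x)w(x)$, and draw $x\in C_n$ with probability $m(x)w(x)/\hat Z$. If $\hat Z=0$, the sample is a failure symbol.

**Lemma 1.** *For every $y\in Y_k$, we have $\mathbb E[m(y)\mathbf 1\{y\in C_k\}]=1$.*

*Further, let $V_1\supseteq\dots\supseteq V_{n-1}=V$ be events and $R_k\ge0$ random variables, with $V_k$ and $R_k$ determined before the coins at depth $k$ are tossed. Suppose that*

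$$m(y)Z(y)\le s(y)R_k\ \text{ for all }y\in C_k\text{ on }V_k,\qquad \mathbb E[R_k\mathbf 1_{V_k}]\le\kappa Z. \tag{1}$$

*Then $\Pr(|\hat Z-Z|>\delta Z,\ V)\le 2n\kappa/(N\delta^2)$, and the sample is within total variation distance $\sqrt{2n\kappa/N}+\Pr(V^c)$ of $\mu$.*

Condition (1) says that the scores are optimistic. A score that is too large costs only time, since on average at most $N\sum_y s(y)$ nodes are kept. The algorithm never needs to know $R_k$, and the scores may change adaptively without biasing $\hat Z$.

### 2.2 Optimistic Certificates

A *model class* $\mathcal G$ is a set of nonnegative functions of the feature. The target has a *$\kappa$-certificate in $\mathcal G$* if, for each $k$, there are $g_k\in\mathcal G$ and $\lambda_k>0$ such that $U(y)=\lambda_k\,a(y)\,g_k(\phi(y))$ satisfies

$$U(y)\ge Z(y)\ \text{ for all }y\in Y_k,\qquad \sum_{y\in Y_k}U(y)\le\kappa Z. \tag{2}$$

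The algorithm knows $\mathcal G$ and $\kappa$, but not $g_k$ or $\lambda_k$. The ratio $U(y)/Z(y)$ may be unbounded, and bridges with no valid completion need not be recognizable.

The *needle number* $\nu$ of $\mathcal G$ is the supremum of those $r$ for which there are features $\phi_1,\dots,\phi_r$, numbers $t_1,\dots,t_r>0$ and functions $g_1,\dots,g_r\in\mathcal G$ with

$$t_i\,g_i(\phi_i)>\sum_{j\ne i}t_j\,g_i(\phi_j)\qquad\text{for every }i. \tag{3}$$

**Theorem 1.** *Let $\mathcal G$ have needle number $\nu\ge1$, and let $\kappa\ge2$.*

*(S1) If $\nu$ is finite, there is an algorithm that $\delta$-solves every instance with a $\kappa$-certificate in $\mathcal G$. The expected number of nodes it examines is*

$$O\big(\kappa\nu\cdot qn^2\delta^{-2}\log(\kappa\nu qn/\delta)\big).$$

*(S2) For every $n$, there is a hierarchy with $q=2$, fixed scales and features, and a family of targets with $\kappa$-certificates in $\mathcal G$, with the following property. Any algorithm that samples each target within distance $1/4$ needs, on some target, at least $\min\{2^n,\kappa\nu\}/320-1$ evaluations of $w$ in expectation. This holds even if the whole tree and all scales and features are given for free.*

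The obstruction in (S2) is a plain search among $\kappa\nu$ possibilities. By (S1), a hierarchy can hide nothing worse, up to the stated factors. Note that (S1) counts examined nodes and not the time needed to compute scores. For a large class, that time is also polynomial.

**Corollary 1.** *Fix an integer $p\ge1$. Suppose that $\phi(y)\in\mathbb Q^d$, that all values of $w$, $a$ and the coordinates of $\phi$ are rationals with at most $B$ bits, and that the target has a $\kappa$-certificate among the $p$-th powers of seminorms on $\mathbb R^d$. Then the instance can be $\delta$-solved in expected time $\mathrm{poly}(n,q,d,B,\kappa,1/\delta)$.*

This covers nonnegative combinations of $d$ nonnegative heuristics with unknown coefficients, and positive semidefinite quadratic forms. The seminorm need not have a short description.

### 2.3 Log-Linear Weights

Another natural class consists of the functions $\exp\langle\theta,\phi\rangle$. For $d\ge2$ its needle number is infinite: take points $\phi_i$ on the unit circle and let $\theta_i$ be a large multiple of $\phi_i$. So a log-linear upper bound alone does not help, and we assume accuracy from both sides.

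**Assumption L.** All values of $w$, $a$ and the coordinates of $\phi(y)\in\mathbb Q^d$ are rationals with at most $B$ bits, and $a(y)>0$. For a known $\varepsilon\in(0,d]$ and each depth $k$, there is an unknown $\theta_k\in[-2^B,2^B]^d$ with

$$\left|\ln\frac{Z(y)}{a(y)}-\langle\theta_k,\phi(y)\rangle\right|\le\varepsilon\qquad\text{for all }y\in Y_k. \tag{4}$$

In particular, nodes of weight zero must have been recognized and removed from the tree.

**Theorem 2.**

*(S1) Every instance satisfying Assumption L can be $\delta$-solved in expected time*

$$\mathrm{poly}(n,q,d,B,1/\delta)\cdot\exp\Big(O\big((\varepsilon^2d\log 2d)^{1/3}\big)\Big).$$

*(S2) Given $n$, $d$ and $0<\varepsilon\le d$, let $h=\min\{n,\lfloor(\varepsilon^2d/13)^{1/3}\rfloor\}$. There is a hierarchy with $q=2$, fixed scales and features, and a family of targets satisfying Assumption L with $B=O(n)$, with the following property. Any algorithm that samples each target within distance $1/4$ needs, on some target, at least $2^h/40-1$ evaluations of $w$ in expectation.*

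The time is polynomial when $\varepsilon=O(\log(2d)/\sqrt d)$, a tolerance that does not shrink with the depth. For constant $\varepsilon$, it is subexponential in $d$. Sampling is easier than maximization here because an overlooked leaf matters only if it outweighs the many leaves among which it hides.

## 3 Algorithms

It remains to choose the scores.

### 3.1 Scores from a Model Class

With a certificate, we compare the candidates with one another and do not try to identify $g_k$.

**Lemma 2.** *Let $\mathcal G$ have finite needle number $\nu\ge1$. Every finite list $C$ of features $\phi_y$ with weights $t_y\ge0$ can be ordered so that its $j$-th element $y$ satisfies*

$$t_y\,g(\phi_y)\le\frac{4\nu}{j}\sum_{z\in C}t_z\,g(\phi_z)\qquad\text{for all }g\in\mathcal G.$$

We apply this with $t_y=m(y)a(y)$ and give the $j$-th candidate the score $4\nu/j$. The scores are then optimistic for all members of the class at once, including the unknown certificate. For seminorms, the following lemma supplies an efficient ordering.

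**Lemma 3.** *A finite list of vectors in $\mathbb Q^d$ can be partitioned in polynomial time into groups $S_1,S_2,\dots$ of size at most $d$, with the following property. For every $l\le j$, each vector in $S_j$ is a linear combination of the vectors in $S_l$ with coefficients in $[-2,2]$. The coefficients are computable in polynomial time.*

### 3.2 Dynamic Construction

Under Assumption L, the algorithm learns the weights as it goes. Fix an integer $r\in[1,d]$, and put

$$\tau=\lceil6\sqrt{d/r}\,\rceil,\qquad K=e^{3\tau\varepsilon}.$$

For each depth we maintain a *core*, which is a list of vectors with real labels. The cores are shared by all recursive calls. Initially, each consists of the vectors $e_i/(d2^B)$ for $1\le i\le d$, with label $0$.

A node $y$ is *covered* if $\phi(y)=\sum_z\alpha_z z$, where $z$ ranges over the core at its depth and $\sum_z|\alpha_z|\le\tau$. A linear program decides this. The predicted weight of a covered node is

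$$\tilde Z(y)=a(y)\exp\Big(\sum_z\alpha_z\,\mathrm{label}(z)\Big).$$

The scores at depth $k$ are computed in two steps.

1. Go through $C_k$. Whenever $y$ is not covered, *measure* it: run the same algorithm several times on the subtree below $y$, and take the median $\bar Z$ of the estimates. Append $\phi(y)$ to the core with label $\ln(\bar Z/a(y))$.
2. Once all candidates are covered, set

$$s(y)=K^2\,\frac{m(y)\tilde Z(y)}{\sum_{z\in C_k}m(z)\tilde Z(z)}+\frac1{|C_k|}. \tag{5}$$

The next lemma bounds the number of measurements at each depth, over the whole recursion.

**Lemma 4.** *Let $v_1,\dots,v_L\in[-2^B,2^B]^d$. Suppose that no $v_i$ is a linear combination of $v_1,\dots,v_{i-1}$ and the initial core vectors with coefficients of total absolute value at most $\tau$. Then*

$$L\le4rD(B+\log_2d),\qquad D=\binom{d+r-1}{r}\le(2ed/r)^r.$$

**Discussions:** (1) Extrapolating from the core magnifies errors by about $\tau$. If labels were computed from predictions one level down, this magnification would repeat at every level. Instead, each label comes from the construction of Section 2.1, where poor predictions cost time but do not limit accuracy. (2) A larger $r$ permits more measurements and gives better predictions. Balancing $\ln D\approx r\log d$ against $\ln K\approx\varepsilon\sqrt{d/r}$ produces the cube root.

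## 4 Applications

### 4.1 Weighted Automata and Total Variation Distance

A *weighted automaton* of width $d$ and order $\sigma$ is a function

$$f(x)=u^{\top}A_1(x_{\sigma(1)})\cdots A_n(x_{\sigma(n)})\,v,\qquad x\in[q]^n.$$

Here $\sigma$ is a permutation, and the vectors and $d\times d$ matrices have rational entries of either sign. An FPRAS returns a $(1\pm\delta)$-approximation with probability at least $3/4$, in time polynomial in the input length and $1/\delta$.

**Theorem 3.** *For every fixed $c$, there is an FPRAS for $\sum_x|f_1(x)+\dots+f_c(x)|$, where $f_1,\dots,f_c$ are given weighted automata whose orders may differ.*

Taking $c=2$ gives an FPRAS for the total variation distance between two hidden Markov models on $n$ variables, even if they emit the variables in different orders and the distance is exponentially small.

Relative approximations are known for product distributions (Feng et al., 2023) and Markov chains in a common order (Feng et al., 2024). A single order can also be handled by repeated $\ell_1$ row sampling (Cohen and Peng, 2015), and we do not claim that case as new. With different orders, the restrictions of the sum need not lie in a space of polynomial dimension. We eliminate one order at a time, an idea from the identity test of Gurjar et al. (2017).

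### 4.2 Two Known Algorithms Revisited

Corollary 1 also gives short proofs of two results that were long open.

*Words accepted by a nondeterministic automaton* (Arenas et al., 2021). Use the tree of prefixes, with $a=1$ and $\phi(y)$ the indicator vector of the states reachable by $y$. Let $\psi_j(z)$ indicate that the suffix $z$ is accepted from state $j$. Then

$$Z(y)=\sum_z\max_j|\phi_j(y)|\,\psi_j(z).$$

This is a seminorm of $\phi(y)$, so the weights are their own certificate.

*Two-terminal reliability* (Feng et al., 2026; for acyclic graphs, Feng and Guo, 2024). The edges of a directed graph on $d$ vertices are open independently, and we want $Z=\Pr(s\to t)$.

Test the edges one at a time. Let $R$ be the set reached from $s$ through edges found open. Test an edge leaving $R$ if an untested one exists, and any untested edge otherwise. A bridge $y$ is a sequence of outcomes. Let $a(y)$ be its probability and $\phi(y)$ the indicator vector of $R(y)$.

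On an open path from $s$ to $t$, all edges after the last vertex in $R(y)$ are untested. Hence

$$Z(y)\le U(y):=a(y)\sum_{v\in R(y)}\Pr(v\to t).$$

Harris's inequality (Harris, 1960) says that increasing events of independent bits are positively correlated. So at every depth,

$$\sum_yU(y)\le\sum_v\Pr(s\to v)\Pr(v\to t)\le dZ.$$

Thus $U$ is a $d$-certificate given by a weighted $\ell_1$ seminorm. Its coefficients are themselves reliabilities, but the algorithm never computes them.

## 5 Conclusion

We showed that bridge weights need not be supplied, provided a known model class contains a suitable approximation. For upper bounds of small total mass, the needle number determines the cost. For uniformly accurate log-linear models, the exponent is a cube root.

Some gaps remain. The exponents in Theorem 2 differ by a factor $(\log 2d)^{1/3}$, and its lower bound uses a separate $\theta_k$ at each depth. Our running times are polynomial in $1/\delta$ rather than $\log(1/\delta)$. We prove nothing about the mixing time of Lin and Fisher's original chain.

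## Appendix: Proofs

Throughout, write

$$M_k=\sum_{y\in C_k}m(y)Z(y).$$

Two conventions apply to running times. First, increasing a score preserves (1), so we may round the scores and $N$ up to powers of two, at a constant factor in the number of nodes kept. All our scores are at least $q^{-n}$, so the multipliers then have polynomially many bits.

Second, suppose that the scores at each depth always sum to at most $S$. Given the past, the number of nodes kept is a sum of independent indicators with mean at most $NS$. Each of its fixed moments is polynomial in $NS$, so polynomial work on the candidates has polynomial expectation.

### A.1 Proof of Lemma 1

A candidate is kept with probability $\pi(y)>0$, and its multiplier is then divided by $\pi(y)$. The first assertion follows by induction on depth. In particular, $\mathbb EM_k=Z$.

Let $\mathcal F_k$ contain everything before the coins at depth $k$ are tossed. We have $M_1=Z$ and $M_n=\hat Z$. Since $Z(y)$ is the sum of the weights of its children, $\mathbb E[M_{k+1}\mid\mathcal F_k]=M_k$. On $V_k$, independence of the coins and (1) give

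$$\mathrm{Var}(M_{k+1}\mid\mathcal F_k)\le\sum_{y:\,\pi(y)<1}\frac{(m(y)Z(y))^2}{Ns(y)}\le\frac{R_kM_k}{N}.$$

Let $I_k$ indicate that $V_k$ holds and that $M_j\le2Z$ for all $j\le k$. Put

$$W=\sum_{k<n}I_k(M_{k+1}-M_k).$$

The summands are orthogonal, so

$$\mathbb EW^2\le\frac{2Z}{N}\sum_{k<n}\mathbb E[R_k\mathbf 1_{V_k}]\le\frac{2n\kappa Z^2}{N}.$$

On $V$, either every $I_k$ equals $1$ and $W=\hat Z-Z$, or the sum stops at some $M_k>2Z$ and $W>Z$. Hence, on $V$,

$$\min\{1,|\hat Z/Z-1|\}\le|W|/Z.$$

Markov's inequality for $W^2$ gives the bound on $\hat Z$.

For the sample, put $\omega_x=m(x)w(x)\mathbf 1\{x\in C_n\}$. Then $\mu(x)=\mathbb E[\omega_x]/Z$, while $x$ is output with probability $\mu'(x)=\mathbb E[\omega_x/\hat Z]$, where $0/0=0$. Therefore

$$\mu(x)-\mu'(x)\le\mathbb E\big[(\omega_x/\hat Z)(\hat Z/Z-1)_+\big].$$

Summing over $x$ and using $\mathbb E\hat Z=Z$, the total variation distance is at most

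$$\mathbb E(\hat Z/Z-1)_+=\mathbb E(1-\hat Z/Z)_+\le\mathbb E|W|/Z+\Pr(V^c).$$

Finally, $\mathbb E|W|/Z\le\sqrt{2n\kappa/N}$. ∎

### A.2 Proofs of Lemma 2 and Theorem 1 (S1)

*Lemma 2.* Put $T(g)=\sum_zt_zg(\phi_z)$ and $\rho(y)=\sup_gt_yg(\phi_y)/T(g)$, with $0/0=0$. Order $C$ by decreasing $\rho$. Let $\rho_j$ be the $j$-th value, and take any $0<\beta<\rho_j$. For each of the first $j$ elements $y$, choose $g_y$ with $t_yg_y(\phi_y)>\beta T(g_y)$.

Select each of these $j$ elements independently with probability $\beta/2$. Call a selected $y$ *isolated* if the sum of $t_zg_y(\phi_z)$ over the other selected elements is less than $t_yg_y(\phi_y)$. That sum has expectation at most $\beta T(g_y)/2$. By Markov's inequality, a selected element is isolated with probability at least $1/2$.

The isolated elements satisfy (3), so there are at most $\nu$ of them. Their expected number is at least $j\beta/4$. Thus $\beta\le4\nu/j$, and so $\rho_j\le4\nu/j$. ∎

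*Theorem 1 (S1).* Use the scores $4\nu/j$ of Section 3.1, and let $R_k=\sum_{y\in C_k}m(y)U(y)$. By (2) and Lemma 2,

$$m(y)Z(y)\le m(y)U(y)\le s(y)R_k.$$

The first assertion of Lemma 1 gives $\mathbb ER_k=\sum_{Y_k}U(y)\le\kappa Z$. So (1) holds with every $V_k$ the sure event, and $N=8n\kappa/\delta^2$ suffices.

Let $b_k$ be the expected number of nodes kept at depth $k$, with $b_0=1$, and put $A=8N\nu$. Since $\sum_{j\le P}1/j\le2\ln(1+P)$, Jensen's inequality gives

$$b_k\le A\ln(1+qb_{k-1}).$$

By induction, $b_k\le3A\ln(2qA)$, because $1+\frac32t\ln t\le t^3$ for $t=2qA\ge4$. The expected number of examined nodes is at most $1+q\sum_{k<n}b_k$, which is the stated bound. ∎

### A.3 Proofs of Lemma 3 and Corollary 1

*Lemma 3.* Choose a basis of the span from among the listed vectors. If some listed vector has a coefficient of absolute value greater than $2$, exchange it for the corresponding basis vector. This more than doubles the volume spanned by the basis. The logarithms of all nonzero volumes are polynomially bounded in the input length, so the process stops after polynomially many exchanges. The result is an approximate barycentric spanner (Awerbuch and Kleinberg, 2008).

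Call it $S_1$, remove it, and repeat on the remaining vectors. If only zero vectors remain, make each a group. A vector in $S_j$ was still present when each $S_l$ with $l\le j$ was chosen, which proves the lemma. ∎

*Corollary 1.* Put $t_y=m(y)a(y)$. Let $\beta_y$ be an integer power of two with $\beta_y^p\le t_y<(2\beta_y)^p$, or zero if $t_y=0$. Apply Lemma 3 to the vectors $v_y=\beta_y\phi(y)$.

Let $g$ be the $p$-th power of a seminorm. For $y\in S_j$ and $l\le j$, the triangle and Hölder inequalities give

$$t_yg(\phi(y))\le2^pg(v_y)\le4^pd^{p-1}\sum_{z\in S_l}g(v_z)\le4^pd^{p-1}\sum_{z\in S_l}t_zg(\phi(z)).$$

The groups are disjoint. Averaging over $l\le j$ shows that $s(y)=4^pd^{p-1}/j$ satisfies (1), with the same $R_k$ as in A.2. These scores sum to at most $4^pd^p(1+n\ln q)$. Take $N=8n\kappa/\delta^2$. ∎

### A.4 Proofs of Lemma 4 and Theorem 2 (S1)

*Lemma 4.* We have $D\le(e(d+r-1)/r)^r\le(2ed/r)^r$, and hence

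$$\tau^{2r}\ge(36d/r)^r\ge6D.$$

By the separation theorem, there is $\ell_i\in\mathbb R^d$ such that $\langle\ell_i,v_i\rangle>\tau$, while $|\langle\ell_i,z\rangle|\le1$ for every initial core vector $z$ and for $z=v_1,\dots,v_{i-1}$. The initial vectors force $\|\ell_i\|_2\le\beta:=d^{3/2}2^B$.

Work in the $D$-dimensional Euclidean space of symmetric tensors of order $r$. Put $u_i=v_i^{\otimes r}$ and $f_i=\ell_i^{\otimes r}$, so that $\langle f_i,u_j\rangle=\langle\ell_i,v_j\rangle^r$. With $\gamma=1/(2D)$, define

$$G_0=\beta^{-2r}I,\qquad G_i=(1-\gamma)G_{i-1}+\gamma u_iu_i^\top.$$

The matrix $G_{i-1}$ is a convex combination of $G_0$ and the matrices $u_ju_j^\top$ with $j<i$. Hence $f_i^\top G_{i-1}f_i\le1$, and the Cauchy–Schwarz inequality gives

$$u_i^\top G_{i-1}^{-1}u_i\ge\langle f_i,u_i\rangle^2\ge\tau^{2r}\ge6D.$$

It follows that

$$\frac{\det G_i}{\det G_{i-1}}=(1-\gamma)^D\Big(1+\frac{\gamma}{1-\gamma}\,u_i^\top G_{i-1}^{-1}u_i\Big)\ge\frac12\cdot4=2.$$

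Every eigenvalue of $G_L$ is at most $(\sqrt d\,2^B)^{2r}$. Therefore

$$2^L\le\frac{\det G_L}{\det G_0}\le(d^24^B)^{2rD},$$

which is the claim. ∎

*Theorem 2 (S1).* We may assume $\varepsilon\ge1/d$, since raising $\varepsilon$ to $1/d$ changes the claimed time by at most a polynomial factor. Let $L=\lceil4rD(B+\log_2d)\rceil$.

**Number of measurements.** A measurement at depth $k$ starts other measurements only at greater depths. So its feature enters the core before the next measurement at depth $k$ begins. By Lemma 4, there are at most $nL$ measurements in total. This holds whether or not the labels are accurate.

**Parameters.** A measurement makes $J$ runs with $N=512nd^2$, where $J$ is the least odd integer with $J\ge\log_2(16nL/\delta)$. It computes the label to additive precision $1/(2d)$, and uses label $0$ if the median is zero. The outermost run uses $N=16n/\delta^2$.

Call a measurement *faulty* if its label differs from $\ln(Z(y)/a(y))$ by more than $1/d$. A median within a factor $1\pm1/(4d)$ of $Z(y)$ does not give a fault.

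**One run.** Until a fault occurs, each core vector $z$ at depth $k$ has a label within $2\varepsilon$ of $\langle\theta_k,z\rangle$. This includes the initial vectors, for which $|\langle\theta_k,z\rangle|\le1/d$. By (4), every covered node then satisfies

$$|\ln\tilde Z(y)-\ln Z(y)|\le2\tau\varepsilon+\varepsilon\le3\tau\varepsilon=\ln K.$$

Thus (5) gives $s(y)\ge m(y)Z(y)/M_k$.

Consider any run, conditional on the history at its start. Let $V_k$ be the event that no fault has occurred before its coins at depth $k$ are tossed. Lemma 1 applies to the subtree of this run, with $R_k=M_k$ and $\kappa=1$.

Call a run within a measurement *bad* if no fault has occurred by its end, and yet its relative error exceeds $1/(4d)$. The conditional probability of this is at most

$$\frac{2n\cdot16d^2}{512nd^2}=\frac1{16}.$$

**All runs.** If a given measurement is the first to return a faulty label, then more than half of its runs are bad. By successive conditioning and a union bound over subsets of runs, this has probability at most $2^J16^{-J/2}=2^{-J}$. So the probability of any fault is at most $nL2^{-J}\le\delta/16$.

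Now apply Lemma 1 to the outermost run. Its estimate fails with probability at most $1/8+\delta/16<1/4$. Its sample has error at most $\delta/\sqrt8+\delta/16<\delta$.

**Time.** There are at most $1+nLJ$ runs. The scores (5) always sum to $K^2+1$. So each run examines $O(nqNK^2)$ nodes in conditional expectation, apart from its recursive calls. Each node requires at most two linear programs of size polynomial in $L$, $d$ and $B$, up to logarithmic factors, and the scores are needed only up to a constant factor. The total expected time is

$$\mathrm{poly}(n,q,d,B,1/\delta)\cdot(DK)^{O(1)}.$$

Put $\Lambda=\ln(2ed)$ and choose $r=\lceil(\varepsilon^2d/\Lambda^2)^{1/3}\rceil$. Then $r\le d$, because $\varepsilon\le d$. Moreover,

$$\ln D\le r\Lambda\le(\varepsilon^2d\Lambda)^{1/3}+\Lambda,\qquad \ln K\le21\varepsilon\sqrt{d/r}\le21(\varepsilon^2d\Lambda)^{1/3}.$$

This gives the stated bound. ∎

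### A.5 Proofs of the Lower Bounds

Both proofs use a complete binary tree of depth $h$, extended to depth $n$ by giving each deeper node one child. All leaves have the same weight except a hidden leaf $x^*$. The scales and features do not depend on $x^*$.

Suppose that, for every $x^*$, an algorithm outputs $x^*$ with probability at least $0.55$ and makes at most $T$ evaluations in expectation. Stopped when it exceeds $20T$ evaluations, it still succeeds with probability at least $1/2$.

Fix its random bits, and consider the run in which every evaluation returns the common weight. The algorithm can succeed only if $x^*$ is evaluated or output in that run. Averaging over $x^*$ gives $20T+1\ge2^h/2$, so

$$T\ge2^h/40-1. \tag{6}$$

*Theorem 1 (S2).* Take a family satisfying (3) of size $\nu'=\min\{\nu,2^n\}$. Put $b=\lfloor\kappa/2\rfloor$ and $h=\min\{n,\lfloor\log_2(b\nu')\rfloor\}$. At each depth, assign each node an index $i\le\nu'$, using each index at most $b$ times. Give that node the feature $\phi_i$ and the scale $t_i$. Let $w(x^*)=1$, and let all other leaves have weight zero.

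If the ancestor of $x^*$ at depth $k$ has index $i$, use the function $g_i$ and the factor $\lambda_k=1/(t_ig_i(\phi_i))$. Then $U=1$ at that ancestor, and (3) gives $\sum_{Y_k}U(y)\le2b\le\kappa$. This is a $\kappa$-certificate.

A sampler with error at most $1/4$ outputs $x^*$ with probability at least $3/4$. Since $2^h\ge\min\{2^n,\kappa\nu\}/8$, the claim follows from (6). ∎

*Theorem 2 (S2).* The case $h=0$ is trivial, so let $h\ge1$ and $\Delta=3h\ln2$. Choose $2^h$ independent uniform vectors in $\{-1,1\}^d$. By Hoeffding's inequality, the probability that some pair has inner product exceeding $d\varepsilon/\Delta$ in absolute value is at most

$$4^h\exp\Big(-\frac{d\varepsilon^2}{2\Delta^2}\Big)\le\exp\Big(2h\ln2-\frac{13h}{18\ln^22}\Big)<1.$$

Fix a family with no such pair. At each depth, give different nodes different members of this family as features. Let $a(y)$ be the number of leaves below $y$. Set $w(x^*)=2^{h+2}$, and give all other leaves weight $1$.

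Let $y_k$ be the ancestor of $x^*$ at depth $k$. The quantity $\ln(Z(y)/a(y))$ is zero at every other node of that depth. At $y_k$, it equals some $\Delta_k$ with $0\le\Delta_k\le(h+2)\ln2\le\Delta$.

Put $\theta_k=\Delta_k\phi(y_k)/d$. This fits $y_k$ exactly and every other node to within $\varepsilon$. So Assumption L holds with $B=O(n)$.

Finally, $\mu(x^*)>4/5$. A sampler with error at most $1/4$ therefore outputs $x^*$ with probability at least $0.55$, and (6) applies. ∎

### A.6 Proof of Theorem 3

Put $F=f_1+\dots+f_c$ and $w=|F|$, and let $d$ bound all the widths. Use the hierarchy of prefixes in the order of $f_1$, with $a=1$. Let $\phi(y)$ be the row vector obtained by multiplying $u^\top$ by the matrices of $f_1$ along $y$. Write $F_y$ for the restriction of $F$ to $y$, so that $Z(y)=\|F_y\|_1$.

If $Z=0$, the construction always returns zero, so assume $Z>0$. It suffices to achieve expected polynomial time, since truncation and medians then give an FPRAS with any desired confidence.

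We use induction on $c$. For $c=1$, the restriction $F_y$ is a linear function of $\phi(y)$. Thus $Z(y)$ is a seminorm of $\phi(y)$, and Corollary 1 applies.

Let $c\ge2$. At depth $k$, apply Lemma 3 to the vectors $m(y)\phi(y)$. For $y\in S_j$ and $l\le j$, write

$$m(y)\phi(y)=\sum_{z\in S_l}\alpha_z\,m(z)\phi(z),\qquad|\alpha_z|\le2,$$

and define a function of the remaining variables by

$$E_{y,l}=m(y)F_y-\sum_{z\in S_l}\alpha_z\,m(z)F_z.$$

The contribution of $f_1$ cancels. Fixing variables in an automaton preserves its width and the relative order of the other variables. Linear combinations in a common order are formed with block-diagonal matrices. Hence $E_{y,l}$ is a sum of $c-1$ automata, each of width at most $d(d+1)$ and with entries of polynomial bit length.

Put

$$e(y)=\frac1j\sum_{l\le j}\|E_{y,l}\|_1.$$

By induction, we can compute $\hat e(y)\in[e(y),2e(y)]$ for all $y\in C_k$, in time polynomial in the input length and $|C_k|$, with failure probability at most $1/(16n)$. Let $V_k$ be the event that these computations succeed at all depths up to $k$.

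The triangle inequality, averaged over the disjoint groups $S_1,\dots,S_j$, gives

$$|m(y)Z(y)-e(y)|\le2M_k/j. \tag{7}$$

Let $H=1+n\ln q$. Each group has at most $d$ members, so the sum of $1/j$ over all candidates is at most $dH$. Summing (7) shows that, on $V_k$,

$$\sum_y\hat e(y)\le2(1+2dH)M_k\le6dHM_k.$$

For $y\in S_j$, use the score

$$s(y)=\frac1j+\frac{\hat e(y)}{\sum_z\hat e(z)},$$

where $0/0=0$. On $V_k$, inequality (7) gives

$$m(y)Z(y)\le2M_k/j+\hat e(y)\le s(y)\cdot6dHM_k.$$

Thus (1) holds with $R_k=6dHM_k$ and $\kappa=6dH$. The scores always sum to at most $dH+1$. With $N=16n\kappa/\delta^2$, Lemma 1 bounds the failure probability by $1/8+1/16<1/4$. For fixed $c$, the expected time is polynomial. ∎
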